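# THE LEVEL OF VARIANCE-WEIGHTED BOOTSTRAP CONFIDENCE SETS FOR A MULTIVARIATE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

> Beran and Millar (1986) stated that their theory of bootstrap confidence sets extends to the half-space distance with Anderson–Darling weights. This paper determines how far that is true of the level. For a nonatomic distribution on $R^q$, the weighted set has correct asymptotic level if and only if the points of half-space depth at most $t$ have probability $o(t\log\log t^{-1})$ as $t\to0$. Under any log-concave density this probability is at least of order $t(\log\log t^{-1})^{q-1}$, and the order is attained. Consequently the level is wrong for every log-concave density when $q\ge2$, and tends to zero when $q\ge3$. For two independent Laplace coordinates, nominal level $1-\alpha$ yields limiting level $(1-\alpha)e^{-4/e}$.

*Key words and phrases.* Bootstrap, confidence set, half-space depth, weighted empirical process, log-concave density, Urysohn width.

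## 1. Introduction

Beran and Millar (1986) constructed affine invariant confidence sets for a distribution on $R^q$ by bootstrapping the largest error of the empirical measure over half-spaces. The asymptotic level of these sets requires no smoothness or tail assumptions. At their display (2.16), they proposed dividing each error by its standard deviation, which narrows the set in the tails, and stated without proof that the asymptotic theory carries over. It is shown here that the level of the weighted set is decided by a geometric property of the distribution. Multivariate $t$ distributions have this property. No log-concave density in two or more dimensions has it.

**1.1. The weighted confidence set.** Let $\mathscr H$ be the class of open and closed half-spaces of $R^q$. For probabilities $Q,Q'$, put $\sigma_Q^2(A)=Q(A)[1-Q(A)]$ and

$$T(Q',Q)=n^{1/2}\sup_{A\in\mathscr H}\frac{|Q'(A)-Q(A)|}{\sigma_Q(A)},\tag{1.1}$$

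where $0/0=0$ and $a/0=\infty$ for $a>0$. The ratio is unchanged by complementation, so closed half-spaces alone give the same supremum.

Let $\hat P_n$ be the empirical distribution of i.i.d. observations $x_1,\dots,x_n$ from $P$. Let $P_n^*$ be that of a bootstrap sample of size $n$ from $\hat P_n$. Write $T_n=T(\hat P_n,P)$ and $T_n^*=T(P_n^*,\hat P_n)$, and let $\hat c_n$ be a $(1-\alpha)$-quantile of the conditional law of $T_n^*$. The weighted confidence set and its actual level are

$$\{Q:\ T(\hat P_n,Q)\le\hat c_n\},\qquad \pi_n=\Pr[T_n\le\hat c_n].\tag{1.2}$$

**1.2. Depth and level.** The half-space depth of $x$ is $\tau(x)=\inf\{P(A):x\in A\in\mathscr H\}$. Define

$$\psi(t)=\psi_P(t)=\frac{P[\tau\le t]}{t},\qquad \kappa=\limsup_{t\downarrow0}\frac{\psi(t)}{\log\log t^{-1}}\in[0,\infty].\tag{1.3}$$

Both quantities are affine invariant. When $q=1$ and $P$ is nonatomic, $\psi\le2$. In higher dimensions $\psi$ can be unbounded, and the least observed depth $\tau_n=\min_i\tau(x_i)$ can be much smaller than $1/n$. Half-spaces containing the shallowest observation show that

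$$T_n\ge(1-nt)(nt)^{-1/2}\quad\text{whenever }\tau_n\le t.\tag{1.4}$$

The bootstrap misses this effect, because every observation has $\hat P_n$-depth at least $1/n$.

Theorem 1 shows that, for nonatomic $P$, this is the only obstruction: $\pi_n\to1-\alpha$ exactly when $\kappa=0$. For $q\le3$ it also gives $\liminf\pi_n=(1-\alpha)e^{-\kappa/2}$. Theorem 2 is a sharp lower bound on $\psi$ for log-concave densities, and Theorem 3 deduces the failure of (1.2) throughout that class. Distributions with atoms are not treated.

**1.3. Earlier work.** For continuous distributions on the line, Eicker (1979) and Jaeschke (1979) found the limit law of $T_n$. In particular, $T_n/(2\log\log n)^{1/2}\to1$ in probability. Einmahl (1996) showed that extreme observations govern the analogous statistic for orthants under the uniform distribution on a cube. That the bootstrap can fail for extremes goes back to Bickel and Freedman (1981).

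The function $\psi$ is essentially the capacity function of Alexander (1987). He, and later Giné and Koltchinskii (2006), used it to obtain growth rates for weighted empirical processes. Kontorovich and Larsen (2026) give worst-case variance-dependent bounds for half-spaces. These results concern the size of the deviations and do not determine a bootstrap level.

The theorems of Chernozhukov, Chetverikov and Kato (2017) justify the bootstrap after half-spaces with small expected counts are removed, and are used for that purpose below. Such a restriction is still needed with the sharp Gaussian approximation of Chernozhukov, Chetverikov, Kato and Koike (2026). I know of no earlier necessary and sufficient condition for the full statistic (1.1).

In convex geometry, $\{\tau\le t\}$ is called the wet part. For uniform distributions on convex bodies, Bárány and Larman (1988) proved $\psi(t)\ge c(\log t^{-1})^{q-1}$. Bárány, Fradelizi, Goaoc, Hubard and Rote (2020) relate wet parts of general measures to random polytopes. Theorem 2 is the log-concave counterpart of the Bárány–Larman bound, with the logarithm replaced by an iterated logarithm.

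## 2. Asymptotic level of the weighted confidence set

Throughout, $P$ is nonatomic and $\alpha\in(0,1)$ is fixed. Positive constants $c,C$ may change from line to line, and depend only on $q$ unless otherwise stated. "With high probability" means with probability tending to one. The empirical process facts used here are proved in Section 4.

**2.1. A necessary and sufficient condition.** For large $n$, set

$$\ell=\log n,\qquad\lambda=\log\log n,\qquad\delta=\ell^{12}/n,\qquad y=\log\Big(\lambda^2\sup_{t\ge1/n}\psi(t)\Big).\tag{2.1}$$

Since $\psi(1)=1$ and $\psi(t)\le1/t$, we have $2\log\lambda\le y\le2\ell$.

Let $M_n,M_n^*$ be defined as $T_n,T_n^*$ are, but with $\sigma_Q$ replaced by $w_Q=\max(\sigma_Q,\delta^{1/2})$. Let $U_n,U_n^*$ be obtained from $T_n,T_n^*$ by restricting the supremum in (1.1) to half-spaces with $Q(A)<2\delta$. Then

$$T_n=\max(M_n,U_n),\qquad T_n^*=\max(M_n^*,U_n^*).\tag{2.2}$$

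**THEOREM 1.** *Let $P$ be a nonatomic distribution on $R^q$.*

(a) *$\pi_n\to1-\alpha$ if and only if $\kappa=0$.*

(b) *$\liminf_n\pi_n\le(1-\alpha)e^{-\kappa/2}$, with equality if $q\le3$.*

(c) *If $q\le3$ and the upper limit in (1.3) is a finite limit, then $\pi_n\to(1-\alpha)e^{-\kappa/2}$.*

**PROOF.** *The case $\kappa<\infty$.* Here $y=O(\log\lambda)$. By Proposition 4, there are cdf's $F_n$, with Lipschitz constant $C\ell^{3/2}$, which uniformly approximate both the cdf of $M_n$ and the conditional cdf of $M_n^*$. Moreover, $M_n/(2\lambda)^{1/2}\to1$ in probability. By Proposition 2, $U_n^*=o_p(\lambda^{1/2})$. Thus $F_n$ also approximates the conditional cdf of $T_n^*$, and

$$F_n(\hat c_n)\to1-\alpha,\qquad \hat c_n/(2\lambda)^{1/2}\to1\quad\text{in probability}.\tag{2.3}$$

In particular, for each small $\eta>0$, $\hat c_n$ lies with high probability between nonrandom quantiles of $F_n$ of orders $1-\alpha\pm\eta$. Hence $\Pr[M_n\le\hat c_n]\to1-\alpha$.

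If $\kappa=0$, Proposition 3(a) gives $U_n\le\lambda^{1/2}<\hat c_n$ with high probability. Therefore $\pi_n\to1-\alpha$.

For general finite $\kappa$, fix $a>0$ and put

$$t_n=\frac a{2n\lambda},\qquad\mu_n(a)=nt_n\psi(t_n),\qquad E_n=\{\tau_n>t_n\}.$$

The function $t\psi(t)$ is nondecreasing, $t_{n+1}/t_n\to1$, and $\log\log t_n^{-1}\sim\lambda$. It follows that $\limsup\mu_n(a)=a\kappa/2$, and this is a limit under the hypothesis of (c). Also $\Pr(E_n)=e^{-\mu_n(a)}+o(1)$.

Replace each observation of depth at most $t_n$ by an independent draw from $P(\,\cdot\mid\tau>t_n)$. The new sample has the law of the original sample given $E_n$. Only $O_p(1)$ observations are replaced, and each replacement changes $M_n$ by at most $(n\delta)^{-1/2}=\ell^{-6}$. By the Lipschitz bound, $\Pr[M_n\le u\mid E_n]-F_n(u)\to0$ uniformly in $u$. Bracketing $\hat c_n$ as before gives

$$\Pr[\{M_n\le\hat c_n\}\cap E_n]=(1-\alpha)e^{-\mu_n(a)}+o(1).\tag{2.4}$$

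Suppose $a<1$. Outside $E_n$, (1.4) gives $T_n\ge(1-o(1))(2\lambda/a)^{1/2}$, which exceeds $\hat c_n$ with high probability. Thus

$$\pi_n\le(1-\alpha)e^{-\mu_n(a)}+o(1).$$

Suppose instead that $a>1$ and $q\le3$. By Proposition 3(b) and (2.3), the event $E_n\cap\{U_n>\hat c_n\}$ has probability tending to zero. Thus

$$\pi_n\ge(1-\alpha)e^{-\mu_n(a)}+o(1).$$

Letting $a\to1$ proves (b) and (c) for finite $\kappa$.

*The case $\kappa=\infty$.* For every nonatomic $P$, Propositions 2 and 4 imply that, with high probability,

$$\hat c_n\le b_n:=2\lambda^{1/2}+Cy(\log y)^{-1/2}.\tag{2.5}$$

Take $t_k'\to0$ along which the ratio in (1.3) diverges. Choose $t_k\ge t_k'$ so that $\psi_k=\psi(t_k)$ is at least half of $\sup_{t\ge t_k'}\psi(t)$. Then $t_k\le1/\psi_k\to0$, and

$$\beta_k:=\log\log t_k^{-1}+\log^2\psi_k=o(\psi_k).$$

Put $\omega_k=(\psi_k/\beta_k)^{1/2}$ and $n_k=\lfloor\omega_k/(t_k\psi_k)\rfloor$. Since $t_k\psi_k\le1$, we have $n_k\to\infty$. For large $k$ we also have $1/n_k\ge t_k$, whence $b_{n_k}^2\le C\beta_k$.

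Now $n_kP[\tau\le t_k]\sim\omega_k\to\infty$, so $\tau_{n_k}\le t_k$ with high probability. On that event (1.4) gives

$$T_{n_k}^2\ge(1-o(1))\psi_k/\omega_k=(1-o(1))\omega_k\beta_k.$$

Hence $\pi_{n_k}\to0$. This completes (b), which contains the necessity assertion of (a). □

**2.2. A lower bound for log-concave densities.**

**THEOREM 2.** *If $P$ has a log-concave density on $R^q$, $q\ge2$, then*

$$\psi(t)\ge c\,(\log\log t^{-1})^{q-1},\qquad0<t\le e^{-3}.\tag{2.6}$$

*For the density $2^{-q}\exp(-\sum_i|\xi_i|)$, $\xi\in R^q$, the reverse inequality holds with another constant.*

The proof packs regions inside caps, as in the cap covering method of Bárány and Larman (1988), and counts them by a topological argument. It uses the inequality between Urysohn width and Hausdorff content of Liokumovich, Lishak, Nabutovsky and Rotman (2022), in the following form.

(W) *If a compact metric space is covered by $N$ balls of radius $r$, then for each integer $m\ge1$ it has a finite open cover of multiplicity at most $m$ by sets of diameter at most $C_m\,rN^{1/m}$.*

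Three standard facts about a probability $\mu$ with log-concave density and mean $m$ are also needed. The first two are in Lovász and Vempala (2007, Section 5). The third is the linear case of the inequality of Carbery and Wright (2001).

(L1) Every half-space containing $m$ has measure at least $1/e$.

(L2) For some ellipsoid $E$ centered at $0$, the density is at least $c/\operatorname{vol}E$ on $m+2E$.

(L3) For nonzero affine $g$ and $\varepsilon>0$, $\mu[\,|g|\le\varepsilon\int|g|\,d\mu\,]\le C\varepsilon$.

**PROOF.** Assume that $P$ has mean zero, and let $L=\log t^{-1}$. For $s$ in the unit sphere $S_q$ of $R^q$, let $A_s=\{x:\langle s,x\rangle\ge h(s)\}$ be the half-space of probability $t$. The function $h$ is continuous, and is positive by (L1). The conditional law $\mu_s=P(\,\cdot\mid A_s)$ is log-concave. Denote its mean by $m_s$.

For affine $g$, put $\|g\|_s=\int|g|\,d\mu_s$. These norms on a finite-dimensional space vary continuously with $s$. Hence

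$$\Delta(s,s')=|s-s'|+\sup_{g\ne0}\big|\log(\|g\|_s/\|g\|_{s'})\big|$$

is a metric which induces the usual topology on $S_q$.

*Step 1: $S_q$ is covered by at most $C\psi(t)$ balls of $\Delta$-radius $C$.* Let $E_s$ be the ellipsoid given by (L2) for $\mu_s$, and let $B_s=m_s+E_s$. Then $B_s\subset A_s\subset\{\tau\le t\}$ and $P(B_s)\ge ct$.

Suppose $x\in B_s\cap B_{s'}$. The ellipsoid $x+E_s$ lies in $m_s+2E_s$. At least half its volume lies in $A_{s'}$, because $A_{s'}$ contains its center. Thus $\mu_s(A_s\cap A_{s'})\ge c$. The measures $\mu_s$ and $\mu_{s'}$ agree on this intersection, so (L3) gives

$$\|g\|_{s'}\ge\int_{A_s\cap A_{s'}}|g|\,d\mu_s\ge c\|g\|_s.$$

By symmetry, $\Delta(s,s')\le C$. A maximal disjoint family of sets $B_s$ has at most $C\psi(t)$ members, and their indices serve as the centers of the required balls.

*Step 2: if $\Delta(s,s')<\log(L-1)$, then $\langle s,m_{s'}\rangle>0$.* The function $G(r)=P[\langle s,x\rangle\ge r]$ is log-concave, with $G(0)\ge1/e$ and $G(h(s))=t$. Therefore

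$$G(h(s)+r)\le t\exp\{-r(L-1)/h(s)\},\qquad r\ge0.$$

For $g(x)=\langle s,x\rangle-h(s)$, integration yields $\|g\|_s\le h(s)/(L-1)$. The bound on $\Delta$ then gives $\|g\|_{s'}<h(s)$. Hence $\langle s,m_{s'}\rangle=h(s)+\int g\,d\mu_{s'}>0$.

*Step 3: the count.* By Step 1 and (W), $S_q$ has a finite open cover $\{O_j\}$ of multiplicity at most $q-1$, with $\Delta$-diameters at most $C\psi(t)^{1/(q-1)}$. Suppose this bound were less than $\log(L-1)$. Choose $s_j\in O_j$ and a subordinate partition of unity $\{\phi_j\}$, and set

$$H(s)=\sum_j\phi_j(s)\,m_{s_j}.$$

Step 2 gives $\langle s,H(s)\rangle>0$ for every $s$. So $H/|H|$ is homotopic to the identity of $S_q$, and must be onto. But each $H(s)$ lies in the span of at most $q-1$ of the vectors $m_{s_j}$, and finitely many proper subspaces cannot cover $S_q$. This contradiction proves (2.6).

*Sharpness.* Let $f$ be the stated density. By symmetry it suffices to consider $\xi$ with $\xi_1\ge\xi_i\ge0$ for all $i$. Define the symmetric convex set

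$$Z=\Big\{z:\ |z_i|\le(1+\xi_i)/q\ \text{ for }i\ge2,\quad\Big|\sum_{i=1}^qz_i\Big|\le1\Big\}.$$

For $z\in Z$, every coordinate of $\xi+z$ is at least $-2$, so $f(\xi+z)\ge e^{-4q-1}f(\xi)$. Any half-space containing $\xi$ contains at least half the volume of $\xi+Z$. Thus

$$\tau(\xi)\ge cf(\xi)\prod_{i\ge2}(1+\xi_i).\tag{2.7}$$

For fixed $\xi_2,\dots,\xi_q$, the integral of $f$ over $\{\xi_1\ge0:f\le\theta\}$ is at most $\theta$. Also $P[\max_i|\xi_i|>2L]\le qt^2$. Consequently

$$P[\tau\le t]\le qt^2+Ct\Big(\int_0^{2L}\frac{dr}{1+r}\Big)^{q-1}\le Ct(\log L)^{q-1}.\qquad\square$$

**2.3. The level is wrong for every log-concave density when $q\ge2$.**

**THEOREM 3.** *Let $P$ have a log-concave density on $R^q$.*

(a) *If $q=2$, then $\liminf_n\pi_n\le\theta(1-\alpha)$ for an absolute constant $\theta<1$.*

(b) *If $q\ge3$, then $\pi_n\to0$. The same holds for $q=2$ if $\liminf_{t\downarrow0}\psi(t)/(\log\log t^{-1})^2>0$.*

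**PROOF.** Part (a) follows from Theorems 1(b) and 2. For (b), convergence along the whole sequence requires a bound on the oscillation of $\psi$. Constants in this proof may depend on $P$. We show that, for small $r$ and $L=\log r^{-1}$,

$$\sup_{t\ge r}\psi(t)\le CL^{2q}\psi(r)^{2q+2}.\tag{2.8}$$

The density satisfies $f(x)\le Ce^{-c|x|}$, so $P[f<r^3]\le r^{3/2}\int f^{1/2}\le r/2$. Let $D=\{\tau\le r,\ f\ge r^3\}$. Each half-space of probability $r$ has conditional probability at least $1/(2\psi(r))$ given $D$.

By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some set $Y\subset D$ of at most $C\psi(r)^2$ points meets all these half-spaces. Points outside the convex hull of $Y$ therefore have depth at most $r$, and total probability at most $r\psi(r)$. Up to a null set, the hull is covered by at most $C\psi(r)^{2q+2}$ nondegenerate simplices with vertices in $Y$.

On such a simplex $\Sigma$ we have $r^3\le f\le C$. Let $x\in\Sigma$ have barycentric coordinates $a_0,\dots,a_q$. The symmetric set $Z=\{z:x\pm z\in\Sigma\}$ has volume at least $c\operatorname{vol}(\Sigma)\prod a_i$, since each coordinate but the largest may be varied freely by $\pm a_i/q$. For $z\in Z$, log-concavity gives

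$$f(x+z/L)\ge f(x)\,[f(x+z)/f(x)]^{1/L}\ge cf(x).$$

It follows, as in (2.7), that $\tau(x)\ge cL^{-q}f(x)\operatorname{vol}(\Sigma)\prod a_i$.

This bounds $f$ on $\Sigma\cap\{\tau\le t\}$. Integrating the bound over $\{\min a_i\ge r^4\}$ gives at most $CtL^{2q}$. The rest of $\Sigma$ has probability at most $Cr^4\operatorname{vol}\Sigma\le Cr$. Summing over the simplices proves (2.8).

Now take $b_n$ from (2.5) and put $r_n=1/(4nb_n^2)$. Then $r_n\le1/n$ and $\log\log r_n^{-1}\sim\lambda$. If $\tau_n\le r_n$, then $T_n>b_n$ by (1.4). Hence

$$\pi_n\le\exp\{-\psi(r_n)/(4b_n^2)\}+o(1).\tag{2.9}$$

By Theorem 2, or by hypothesis when $q=2$, $\psi(r_n)\ge c\lambda^2$. By (2.8),

$$y\le C[\lambda+\log\psi(r_n)]\le C\psi(r_n)^{1/2}.$$

Since $b_n=2\lambda^{1/2}+o(y)$, we get $b_n^2=o(\psi(r_n))$. The right side of (2.9) therefore tends to zero. □

**2.4. Complements.**

*Other critical values.* Recalibration cannot always repair the root (1.1). Consider the set $\{Q:T(\hat P_n,Q)\le b\}$, where $b$ is any function of the data.

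Let $Q'$ be a point mass outside the convex hull of the sample, and let $Q=(1-\varepsilon)\hat P_n+\varepsilon Q'$. Then $\sigma_Q^2(A)\ge\varepsilon(1-\varepsilon)[\hat P_n(A)-Q'(A)]^2$, so $T^2(\hat P_n,Q)\le n\varepsilon/(1-\varepsilon)$. The unweighted half-space distance from $Q$ to $\hat P_n$ is $\varepsilon$. Thus, whenever the set contains $P$, its diameter in that distance is at least $T_n^2/(n+T_n^2)$.

For the uniform distribution on a ball, some observation lies within $O_p(1/n)$ of the boundary, so $\tau_n=O_p(n^{-(q+1)/2})$. If $q\ge4$, (1.4) shows that this lower bound on the diameter tends in probability to one, the largest possible value.

*A floor on the weights.* If $\sigma_Q$ is replaced by $w_Q$ in (1.1), the bootstrap set has correct asymptotic level for every nonatomic $P$. This follows from Proposition 4(a).

*Random polytopes.* An observation of depth at most $1/n$ is a vertex of the sample's convex hull with probability at least $(1-1/n)^{n-1}$. By Theorem 2, the expected number of vertices is at least $c(\log\log n)^{q-1}$ for every log-concave density and all $n\ge e^3$.

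## 3. Case studies

The examples below exhibit correct level, level zero and an intermediate limit. Since iterated logarithms are involved, the limits should not be read as approximations at ordinary sample sizes.

**3.1. First case study: two Laplace coordinates.** Let $f(\xi)=\frac14e^{-|\xi_1|-|\xi_2|}$. We first show that

$$\tau(\xi)\sim e\,\xi_2f(\xi)\quad\text{as }\xi_2\to\infty\text{ and }\xi_1/\xi_2\to\infty.\tag{3.1}$$

Let $(X_1,X_2)$ have density $f$, and put $b=1-1/\xi_2$. Since $\Pr[X_1\ge r]\le e^{-r}/2$ for all real $r$,

$$\tau(\xi)\le\Pr[X_1+bX_2\ge\xi_1+b\xi_2]\le\frac{e^{-\xi_1-b\xi_2}}{2(1-b^2)}\sim e\,\xi_2f(\xi).$$

For the lower bound, use the coordinates $u=X_1+X_2-\xi_1-\xi_2$ and $v=X_2/\xi_2$. On the positive quadrant, $P$ becomes $\xi_2f(\xi)e^{-u}\,du\,dv$. The image of the quadrant eventually contains each compact subset of $\{v\ge0\}$.

Under the measure $e^{-u}\,du\,dv$ on $\{v\ge0\}$, the half-plane $\{u\ge\beta(v-1)\}$ with $\beta>0$ has mass $e^\beta/\beta\ge e$. Every other closed half-plane with $(0,1)$ on its boundary has infinite mass. Compactness of the set of directions and Fatou's lemma complete the proof of (3.1).

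Let $L=\log t^{-1}$, and consider the sector $0\le\xi_2\le\xi_1$, one of eight congruent sectors. By (2.7) and the integration following it, values of $\xi_2$ outside $[\log L,\,L/\log L]$ contribute $O(t\log\log L)$ to $P[\tau\le t]$.

For $\xi_2$ inside that interval and small $t$, the condition $\tau\le t$ forces $\xi_1\ge L/2$, where (3.1) holds uniformly. The integral of $f$ over $\{\xi_1:\tau\le t\}$ is then $(1+o(1))\,t/(e\xi_2)$. Integrating over $\xi_2$ gives $\psi(t)\sim(8/e)\log L$. By Theorem 1(c),

$$\pi_n\to(1-\alpha)e^{-4/e}.\tag{3.2}$$

A nominal level of $0.95$ thus yields a limiting level of about $0.218$.

**3.2. Second case study: normal and $t$ distributions.** For a spherical density, $\tau(x)$ is the probability that the first coordinate exceeds $|x|$. For the bivariate normal this gives $\psi(t)\sim(4\pi\log t^{-1})^{1/2}$. Theorem 3(b) therefore shows that $\pi_n\to0$ for every nonsingular normal distribution with $q\ge2$.

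For a multivariate $t$ distribution, the radius and the first coordinate have tails of the same polynomial order. Hence $\psi$ is bounded, and $\pi_n\to1-\alpha$ in every dimension and for any fixed number of degrees of freedom.

**3.3. Third case study: uniform distributions in the plane.** For the uniform distribution on a convex body, the Bárány–Larman bound and Theorem 3(b) give $\pi_n\to0$.

Bounded support is not the cause. Let $P$ be uniform on a solid regular five-pointed star. A point of the star at distance $r$ from the nearest tip is at distance at least $cr$ from the boundary of the enclosing pentagon. Every half-plane containing the point therefore contains an open disc of radius $cr$ about some tip, and has probability at least $cr^2$. Hence $P[\tau\le t]\le Ct$, and $\pi_n\to1-\alpha$.

## 4. Empirical process results

Write $N(A)$ and $N^*(A)$ for the numbers of sample and bootstrap points in $A$. Every half-space is a pointwise limit of half-spaces with rational coefficients. Thus the statistics in (2.2), and the supremum in (4.1), are countable suprema.

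**4.1. Local deviation bounds.** The following proposition is a standard form of Alexander's capacity argument. Let $\mathscr H_2$ consist of the half-spaces and their pairwise symmetric differences.

**PROPOSITION 1.** *Let a sample of size $n\ge4$ be drawn from an arbitrary distribution $Q$.*

(a) *Let $t,v,z>0$ and $K\ge\max(e,\psi_Q(t))$. With probability at least $1-e^{-z}$,*

$$\sup_{A\in\mathscr H:\ Q(A)<t,\ \sigma_Q^2(A)<v}|N(A)-nQ(A)|\le(2nvz)^{1/2}+C\{(nt\log K)^{1/2}+\log K+z\}.\tag{4.1}$$

(b) *With probability at least $1-1/n$, the inequality*

$$|N(A)-nQ(A)|\le C\{(nQ(A)z)^{1/2}+z\}\tag{4.2}$$

*holds with $z=2\ell$ for all $A\in\mathscr H_2$.*

(c) *Let $\rho\ge1/n$ and $z\ge1$. Suppose $\psi_Q(t)\le e^z$ at every $t=2^j/n\le2\rho$, $j\ge0$. With probability at least $1-(2+\log_2n\rho)e^{-z}$, (4.2) holds for all half-spaces with $Q(A)<\rho$.*

**PROOF.** In (a) we may assume $t\le1$. The half-spaces concerned lie in the set $D$ of points of $Q$-depth at most $t$. Their indicators form a Vapnik–Červonenkis class with envelope $\max(1_D,t^{1/2})$, whose second moment is at most $(K+1)t$.

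Let $V$ be the left side of (4.1). The maximal inequality for such classes (Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1) gives

$$EV\le C\{(nt\log K)^{1/2}+\log K\}.$$

By Bousquet (2002), $V\le EV+[2z(nv+2EV)]^{1/2}+z/3$ with probability at least $1-e^{-z}$. This proves (a).

For (c), apply (a) with $v=t=2^j/n$ and $K=e^z$, and use for each $A$ the least $j$ with $Q(A)<2^j/n$. Part (b) follows in the same way, using the class $\mathscr H_2$, the envelope $1$ and $K=n$. □

**4.2. Half-spaces of small probability.**

**PROPOSITION 2.** *With high probability, $U_n^*\le Cy(\log y)^{-1/2}$.*

**PROOF.** Apply Proposition 1(b), and 1(c) with $\rho=8\delta$ and $z=y$, to the original sample. The exceptional probability is $O(1/\lambda)$. Outside the exceptional event, each half-space with $\hat P_n(A)\le4\delta$ has $P(A)<8\delta$, and therefore $nP(A)\le2N(A)+Cy$.

So, for each $t=2^j/n\le4\delta$, points of $\hat P_n$-depth at most $t$ lie in $\{\tau\le Cyt\}$. By (2.1) and Markov's inequality, the $\hat P_n$-measure of the latter set exceeds $Cyte^y$ with probability at most $\lambda^{-2}$. There are $O(\lambda)$ values of $t$. Hence, with high probability,

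$$\psi_{\hat P_n}(t)\le e^{2y}\quad\text{for all }t=2^j/n\le4\delta.\tag{4.3}$$

Now apply Proposition 1(c) conditionally, with $Q=\hat P_n$, $\rho=2\delta$ and $z=2y$. With high probability, half-spaces with $N(A)>\log y$ contribute at most $C\{y^{1/2}+y(\log y)^{-1/2}\}$ to $U_n^*$. Those with $N(A)=0$ contribute zero.

By (4.3), the remaining half-spaces together contain at most $e^{3y}$ observations. A given observation is resampled $k$ or more times with probability at most $1/k!$. So, with high probability, none of them is resampled more than $k=\lceil4y/\log y\rceil$ times. These half-spaces then contribute at most $Ck(\log y)^{1/2}$. □

**PROPOSITION 3.** *Suppose $\kappa<\infty$. The following hold with high probability.*

(a) *If $\kappa=0$, then $U_n\le\lambda^{1/2}$.*

(b) *If $q\le3$, then $U_n\le\max\{\lambda^{1/2},(n\tau_n)^{-1/2}\}$.*

**PROOF.** Constants here may depend on $P$. We have $\psi(t)\le C\lambda$ for $t\ge n^{-2}$, and $y=O(\log\lambda)$.

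We use the sampling method of Clarkson and Shor (1989). We also use their bound that, for fixed $k$, half-spaces cut at most $C_kJ^{\lfloor q/2\rfloor}$ subsets of size $k$ from any $J$ points.

Let $p_k(t)$ be the probability that $k$ independent points lie in a common half-space of probability less than $t$. Draw $m=\lfloor1/t\rfloor$ points, with $t$ small. Given that $k$ specified points lie in such a half-space, the others all miss it with probability at least $(1-t)^m\ge1/4$. The $k$ points then form a subset cut from the $J$ points of depth at most $t$, where $J$ is binomial with mean at most $\psi(t)$. Taking expectations gives $\binom mkp_k(t)\le C_k[1+\psi(t)]^{\lfloor q/2\rfloor}$. Hence

$$n^kp_k(t)\le C_k(nt)^k\lambda^{\lfloor q/2\rfloor},\qquad n^{-2}\le t\le n^{-1}.\tag{4.4}$$

Classify the half-spaces in $U_n$ by $\nu=nP(A)$. Each assertion below holds with high probability, uniformly over its class.

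If $\nu\ge\lambda^{-1/2}$, Proposition 1(c) bounds the contribution by $C(y^{1/2}+y\lambda^{1/4})=o(\lambda^{1/2})$.

If $\nu<\lambda^{-1/2}$, then $N(A)\le q$, by (4.4) with $k=q+1$. So the range $4q^2/\lambda\le\nu<\lambda^{-1/2}$ contributes at most $(1+o(1))\lambda^{1/2}/2$.

Finally, let $\nu<4q^2/\lambda$. Half-spaces with $N(A)=0$ contribute $o(1)$. If $\kappa=0$ there are no others, because $nP[\tau\le4q^2/(n\lambda)]\to0$. If $q\le3$, then (4.4) with $k=2$ gives $N(A)\le1$. A half-space in this range with $N(A)=1$ contributes at most $\nu^{-1/2}\le(n\tau_n)^{-1/2}$. □

**4.3. The statistic with a floor on its weights.** Two results are taken from Chernozhukov, Chetverikov and Kato (2017, Propositions 2.1 and 4.3 and Lemma A.1). Consider $n$ i.i.d. centered vectors in $R^m$ whose coordinates have variance one and are bounded by $B$. Let $Z$ be the centered Gaussian vector with the same covariance.

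(G1) If $B^2\log^7(mn)/n\to0$, the law of the normalized sum differs from that of $Z$ by $o(1)$, uniformly over rectangles. For the conditional law of the centered bootstrap sum, the difference is $o_p(1)$.

(G2) (Nazarov's inequality.) Moving each face of a rectangle by at most $\varepsilon$ changes its probability under $Z$ by at most $C\varepsilon(\log2m)^{1/2}$.

**PROPOSITION 4.** *Let $P$ be nonatomic.*

(a) *There are cdf's $F_n$, with Lipschitz constant $C\ell^{3/2}$, such that*

$$\sup_u|\Pr[M_n\le u]-F_n(u)|\to0,\qquad\sup_u|\Pr[M_n^*\le u\mid\hat P_n]-F_n(u)|\to_p0.$$

(b) *For each $\eta\in(0,1)$, with high probability,*

$$(1-\eta)(2\lambda)^{1/2}\le M_n\le(1+\eta)(2\lambda)^{1/2}+Cy^{1/2}.$$

**PROOF.** (a) Let $\mathscr H'=\{A\in\mathscr H:\sigma_P^2(A)\ge\ell^{10}/n\}$. By the Vapnik–Červonenkis property, there are $A_1,\dots,A_m\in\mathscr H'$, with $m\le n^C$, such that each $A\in\mathscr H'$ has $P(A\,\triangle\,A_j)\le1/n$ for some $j$. Put

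$$\tilde M_n=\max_j\frac{|N(A_j)-nP(A_j)|}{n^{1/2}w_P(A_j)},\qquad\tilde M_n^*=\max_j\frac{|N^*(A_j)-N(A_j)|}{n^{1/2}w_P(A_j)}.$$

The standardized indicators of the $A_j$ are bounded by $B=n^{1/2}\ell^{-5}$, so (G1) applies. Thus the two convergences hold for $\tilde M_n$ and $\tilde M_n^*$, with $F_n$ the cdf of $\max_j|Z_j|\sigma_P(A_j)/w_P(A_j)$. Since $w_P/\sigma_P\le\ell$ on $\mathscr H'$, (G2) gives the Lipschitz bound.

Now suppose that Proposition 1(b) holds for both the sample and the bootstrap sample. Applied to the lighter of $A$ and its complement, it shows that, uniformly in $A$, the ratios defining $M_n$ and $M_n^*$ are $O(\ell^{1/2})$ and

$$w_{\hat P_n}(A)/w_P(A)=1+O(\ell^{-11/2}).$$

For $A\notin\mathscr H'$, the centered counts are $O(\ell^{11/2})$, while the denominators $n^{1/2}w$ are at least $\ell^6$. These ratios are therefore $O(\ell^{-1/2})$.

For $A\in\mathscr H'$, both $N(A\triangle A_j)$ and $N^*(A\triangle A_j)$ are $O(\ell)$, and $w_P(A)/w_P(A_j)=1+O(\ell^{-12})$. Combining these estimates gives

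$$\tilde M_n-C\ell^{-5}\le M_n\le\max(\tilde M_n+C\ell^{-5},\,C\ell^{-1/2}),$$

and likewise with stars. Some $A_j$ has $w_P(A_j)=\sigma_P(A_j)$, so $F_n(C\ell^{-1/2})\to0$. Together with the Lipschitz bound, this proves (a).

(b) Apply (4.1) with $v=(1+\eta)^j\delta\le1$, $t=2v$, $K=e^y$ and $z=(1+\eta)\lambda$. There are $O(\ell)$ values of $j\ge1$, so the total exceptional probability is $O(\ell^{-\eta})$. For $P(A)\le1/2$, use the least $j$ with $w_P^2(A)<v$. Then $P(A)<2v$ and $v\le(1+\eta)w_P^2(A)$. Division by $n^{1/2}w_P(A)\ge\ell^6$ gives the upper bound.

For the lower bound, choose a direction in which the projection of $P$ is nonatomic. Almost every direction has this property, by Fubini's theorem applied to the difference of two independent observations. Let $T_n',M_n',U_n'$ be the statistics of the projected sample, so that $M_n\ge M_n'$.

The projected distribution has $\psi\le2$, so $U_n'\le\lambda^{1/2}$ with high probability by Proposition 3(a). By the Eicker–Jaeschke theorem, $T_n'/(2\lambda)^{1/2}\to1$ in probability. Hence $M_n'=T_n'$ with high probability, and the lower bound follows. □
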